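\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\gap}{\mathrm{gap}}

\title{Accelerated Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Gibbs sampler can be accelerated. On smooth log-concave distributions over $\R^d$ with condition number $\kappa$, it needs $\Omega(\kappa)$ sweeps through the coordinates per fresh sample in the worst case, for any order of updates. Over-relaxation, which sends each coordinate to the opposite side of its conditional distribution, has been used since the 1980s to do better. To our knowledge, no speedup was known for the general log-concave class.

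We prove two results. First, an over-relaxed Gibbs sampler with Gaussian auxiliary variables has relaxation time $O(\kappa^{2/3}\log^5(2\kappa))$ sweeps on every smooth log-concave target, with no dependence on $d$. The sampler preserves the target exactly. From a warm start, it produces a high-accuracy sample with $\tilde O(\kappa^{2/3}d)$ evaluations of the density. Second, if the target is a Gaussian times a product of smooth log-concave factors, the relaxation time improves to $O(\sqrt\kappa)$ sweeps, which is optimal.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

The Gibbs sampler~\cite{GG84} is a basic tool of probabilistic inference. It repeatedly picks a coordinate and redraws it from its conditional distribution given the others. Each update is one-dimensional and preserves the target exactly. In many models, including generalized linear models, a \emph{sweep} of $d$ updates costs about as much as one gradient.

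Its weakness is that it moves like a random walk. If the target is $\sqrt\kappa$ times longer than its conditionals are wide, then crossing it takes about $\kappa$ sweeps. Adler~\cite{Adl81} proposed \emph{over-relaxation} as a remedy for Gaussian conditionals, and Neal~\cite{Nea98,Nea03} extended it to general ones. The new value is made negatively correlated with the old one, so that successive sweeps may keep moving in the same direction. For Gaussian targets, such speedups can be derived from the theory of linear solvers~\cite{FP17}. For other targets, the evidence has been largely empirical.

\paragraph{Coordinate Sampling: Problem Setup}
We work with the following standard class.

\begin{definition}[$\kappa$-Conditioned Target]
A probability density $\pi\propto e^{-U}$ on $\R^d$, with $U\in C^\infty$, is $\kappa$-conditioned if there are $L,\lambda>0$ with $L/\lambda=\kappa$ such that $0\preceq\nabla^2U\preceq LI$ and $\pi$ satisfies the Poincar\'e inequality with parameter $\lambda$:
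\[
\lambda\,\Var_\pi f\le \E_\pi|\nabla f|^2\quad\text{for all smooth }f.
\]
\end{definition}

The definition holds whenever $\lambda I\preceq\nabla^2U\preceq LI$. We take $L$ and $\lambda$ to be known, and we use no bound on derivatives of order above two.

\begin{definition}[Coordinate Sampler]\label{def:cs}
A coordinate sampler is a $\pi$-reversible Markov kernel $K$ with nonnegative spectrum that runs as follows.
\begin{enumerate}
\item It draws a sequence of coordinates, the \emph{schedule}, independently of the current point $x$.
\item For each $i$ in the schedule it updates $x_i$, accessing the target only through the conditional law $\pi(\cdot\mid x_{-i})$. It may keep auxiliary variables.
\end{enumerate}
We require that if $x\sim\pi$ initially, then, given the schedule, $x\sim\pi$ after every update. If the schedule has expected length $sd$, the \emph{relaxation time} of $K$ is $s/\gap(K)$ sweeps, where $\gap(K)$ is the spectral gap.
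\end{definition}

The relaxation time is the cost of one effective sample. Indeed, the average of any $f$ over $n$ stationary iterations has variance at most $2\Var_\pi f/(n\,\gap(K))$. It also controls convergence, since
\begin{equation}\label{eq:chi}
\chi^2(\mu K^n\|\pi)\le(1-\gap(K))^{2n}\,\chi^2(\mu\|\pi).
\end{equation}
Ascolani, Lavenant and Zanella~\cite{ALZ24} showed that the random-scan Gibbs sampler relaxes in $O(\kappa)$ sweeps on strongly log-concave targets, in every dimension. This leaves the question that over-relaxation was meant to answer.

\begin{question}\label{q:main}
Is there a coordinate sampler that relaxes in $o(\kappa)$ sweeps on all $\kappa$-conditioned targets, uniformly in the dimension?
\end{question}

\subsection{Our Results}

Our first result answers Question~\ref{q:main} affirmatively, with a polynomial gain.

\begin{theorem}[Dimension-Free Acceleration]\label{thm:main}
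Every $\kappa$-conditioned target on $\R^d$ has a coordinate sampler, constructed from $L$ and $\lambda$ alone, with relaxation time $O(\kappa^{2/3}\log^5(2\kappa))$ sweeps.

Started from a law $\mu$ with $1+\chi^2(\mu\|\pi)\le M$, it reaches $\chi^2$-divergence $\epsilon\le1/2$ with
\[
O\big(d\,\kappa^{2/3}\log^5(2\kappa)\,\log(M/\epsilon)\,\log(2\kappa dM)\big)
\]
evaluations of $U$ in expectation. The implied constants are universal.
\end{theorem}

Our second result gives the full square-root speedup when the coordinates interact only through a quadratic form. Examples are Bayesian linear regression with a smooth log-concave product prior, and Gaussian process classification.

\begin{theorem}[Optimal Rate for Gaussian Couplings]\label{thm:gauss}
Let $\pi$ be $\kappa$-conditioned with $U(x)=\frac12x^\top Ax+\sum_iV_i(x_i)$, where $A\succeq0$ is known and each $V_i$ is convex. Then $\pi$ has a coordinate sampler with relaxation time $O(\sqrt\kappa)$ sweeps.
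\end{theorem}

For comparison, we record two elementary lower bounds, proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
For every $\kappa\ge1$ and even $d$, there is a $\kappa$-conditioned Gaussian on which every coordinate sampler has relaxation time at least $\sqrt\kappa/8$. If all its updates are ordinary Gibbs updates, the relaxation time is at least $\kappa/8$.
\end{proposition}

\subsection{Overview of Techniques}

Rescale space so that $\nabla^2U\preceq cI$ for a small $c$, which makes $\lambda=c/\kappa$. Draw an \emph{anchor} $y=x+\xi$ with $\xi$ standard Gaussian. Given $y$, the law of $x$ is close in curvature to a standard Gaussian. One sweep of over-relaxation therefore sends $x$ to roughly its mirror image $x+2\xi$. If $\xi$ is correlated with a persistent momentum $p$, successive sweeps travel in the same direction, and we can hope to cross the target in $N\approx\lambda^{-1/2}$ steps.

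The mirror is imperfect, and its error feeds back into $p$. We show that the error has standard deviation $O(c)$ in every direction, regardless of $d$. Two observations give this bound. The error of a single update is a partial derivative of $U$ plus a conditionally centered remainder, and such remainders are nearly orthogonal. Also, when the order of the sweep is uniformly random, we only ever need to compare errors at a common point.

An error of size $c$ per step is still too large if it adds up coherently. We would then need $cN\le1$, which forces $N\ge\kappa$. Our main idea is to randomize the correlation $\rho$ between $\xi$ and $p$. By a time-reversal argument, only the part of the error that is even in $p$ can add up coherently. Its component of Hermite degree $n$ gets multiplied by $\E\rho^{n+1}$. We draw $\rho$ from a law with positive mean and negligible higher odd moments, so the sampler sometimes steps against its momentum on purpose. This removes degrees $2,4,\dots$, and ordinary Gibbs updates average out the error of degree $0$. The total error now grows like $c\sqrt N$. The condition $c\sqrt N\le1$ gives $c=\kappa^{-1/3}$ and $N=\kappa^{2/3}$.

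The proof of the spectral gap involves only the stationary chain. For each $f$ we construct a function that correlates with $f$ and has small time averages. This forces $f$ to change along a typical trajectory.

\subsection{Prior and Related Work}

\paragraph{Rates for the Gibbs Sampler}
The Gaussian case is classical~\cite{RS97}. The closest general result is~\cite{ALZ24}, which proves that relative entropy contracts at rate $1/(\kappa d)$ per update. Extensions cover isoperimetric targets~\cite{GDK25} and non-uniform scans~\cite{Pow26}. The effect of the scan order is studied in~\cite{HDMR16,GM24,BR26}. By Proposition~\ref{prop:lower}, no choice of order improves the worst-case dependence on $\kappa$.

\paragraph{Over-Relaxation and Auxiliary Variables}
Our one-dimensional update is Neal's over-relaxed slice sampler~\cite{Nea03}. The anchor is the auxiliary variable of the proximal sampler~\cite{TP18,LST21,CCSW22}. Choosing its covariance so as to decouple the coordinates, as in Theorem~\ref{thm:gauss}, is a known device~\cite{MS10}. Persistent momentum goes back at least to~\cite{Hor91}. Backward steps that cancel errors are familiar from high-order integrators~\cite{Yos90}, where the cancellation relies on higher derivatives of the potential.

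\paragraph{Accelerated Sampling}
Square-root speedups in $L^2$ are known for underdamped Langevin dynamics and randomized Hamiltonian Monte Carlo in continuous time~\cite{CLW23,LW22,EL24}. Our test function $p\cdot\nabla\phi$ and our use of Bochner's formula come from that line of work and from~\cite{DMS15}. Discrete algorithms with sublinear dependence on $\kappa$, at a cost polynomial in $d$, include~\cite{ACZ25}. Closest in spirit is the proximal bouncy particle sampler~\cite{CCLZ26}, which we cite from memory. It reflects the two variables of the proximal sampler in turn, and uses about $\sqrt\kappa\,d^{1/4}$ gradients from a warm start. All of these methods move every coordinate at once, so they do not address Question~\ref{q:main}.

\subsection{Discussion and Open Problems}

Our results have two main limitations. First, for general targets there is a gap between the exponents $2/3$ and $1/2$. We also make no claim of optimality among algorithms that are not coordinate samplers.

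\begin{question}
Can a coordinate sampler relax in $\tilde O(\sqrt\kappa)$ sweeps on every $\kappa$-conditioned target?
\end{question}

Second, our guarantees are spectral. From a cold start $\log M$ can be of order $d$, and it may then be better to burn in once with the ordinary Gibbs sampler. The entropy bound of~\cite{ALZ24} has no such drawback. It also involves only the coordinate-wise smoothness, which can be smaller than $L$.

\begin{question}
Can Gibbs sampling be accelerated in relative entropy?
\end{question}

\section{Preliminaries}

\paragraph{Basic Notation}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a random variable or vector $X$, we let $\|X\|=(\E|X|^2)^{1/2}$. The standard Gaussian on $\R^d$ is $\gamma$. For a kernel $P$ with a given stationary law, $P^*$ is its adjoint and
\[
\cE_P(g)=\langle g,(I-P)g\rangle=\tfrac12\|g(Z_1)-g(Z_0)\|^2,
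\]
where $(Z_j)$ is the stationary chain. The spectral gap is the infimum of $\cE_P(g)/\Var\,g$.

\paragraph{The Divergence Operator}
For a density $\nu\propto e^{-W}$ and a vector field $v$, let $\delta_\nu v=\nabla W\cdot v-\operatorname{div}v$. We use three standard facts.

\begin{fact}\label{fact}
Let $\nu\propto e^{-W}$ be a probability density, where $W\in C^\infty$ has bounded Hessian.
\begin{enumerate}
\item[(a)] \cite{BL76} If $\nabla^2W\succeq\alpha I$ with $\alpha>0$, then $\nu$ satisfies the Poincar\'e inequality with parameter $\alpha$.
\item[(b)] (Bochner's formula) If $v\in C^1$ and $v,\nabla v\in L^2(\nu)$, then $\E_\nu[\delta_\nu v]=0$ and
\[
\E_\nu(\delta_\nu v)^2=\E_\nu\big[\operatorname{tr}((\nabla v)^2)+v^\top\nabla^2W\,v\big].
\]
\item[(c)] \cite{CFM04} The functions $\delta_\nu\nabla\phi$ with $\phi\in C_c^\infty$ are dense among the mean-zero functions of $L^2(\nu)$.
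\end{enumerate}
\end{fact}

Part (b) follows by integration by parts for $v\in C_c^\infty$, and by approximation in general. Note that $\operatorname{tr}((\nabla v)^2)\le|\nabla v|^2$, with equality when $v$ is a gradient.

\paragraph{Additive Functionals}
The next lemma is the forward--backward martingale method~\cite{KV86,LZ88}.

\begin{lemma}\label{lem:mart}
Let $(Z_j)_{j\in\mathbb Z}$ be a stationary chain with kernel $P$, and write $S_N(g)=\sum_{j=1}^Ng(Z_j)$.
\begin{enumerate}
\item[(a)] Both $\|S_N(g-Pg)\|$ and $\|S_N(g-P^*g)\|$ are at most $2\|g\|+\sqrt{2N\cE_P(g)}$.
\item[(b)] If $b\in L^2$ satisfies $\langle b,\psi\rangle\le\beta\sqrt{\cE_P(\psi)}$ for all $\psi\in L^2$, then $\|S_N(b)\|\le3\beta\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $S_N(g-Pg)=g(Z_1)-g(Z_{N+1})+\sum_{j=1}^N\big(g(Z_{j+1})-Pg(Z_j)\big)$. The summands are martingale differences, each of norm at most $\|g(Z_1)-g(Z_0)\|$. Reversing time gives the bound for $P^*$.

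For (b), let $\psi$ solve $b=\psi/N+\psi-\frac12(P+P^*)\psi$. Pairing with $\psi$ gives $\|\psi\|^2/N+\cE_P(\psi)\le\beta\sqrt{\cE_P(\psi)}$. Hence $\cE_P(\psi)\le\beta^2$ and $\|\psi\|\le\beta\sqrt N/2$. By (a), $\|S_N(b)\|\le3\|\psi\|+\beta\sqrt{2N}\le3\beta\sqrt N$.
\end{proof}

\section{Acceleration from Approximate Reflections}\label{sec:meta}

In this section we reduce acceleration to the task of approximately reflecting a well-conditioned distribution. Coordinates play no role yet. We assume throughout that $H=\nabla^2U$ satisfies $0\preceq H\preceq I$ and that $\pi$ has Poincar\'e parameter $\lambda$. For $y\in\R^d$, let
\[
\pi_y(x)\propto\exp\big(-U(x)-\tfrac12|x-y|^2\big).
\]
This is the law of $x$ given $x+\xi=y$ when $(x,\xi)\sim\pi\otimes\gamma$. By Fact~\ref{fact}(a), it has Poincar\'e parameter $1$.

\begin{definition}[$\theta$-Accurate Pair]\label{def:pair}
Two measurable families $G_y,R_y$ of $\pi_y$-reversible kernels form a $\theta$-accurate pair if the following hold for every $y$.
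\begin{enumerate}
\item[(i)] $\gap(G_y)\ge1/3$.
\item[(ii)] If $x\sim\pi_y$ and $x'\sim R_y(x,\cdot)$, then for every $a\in\R^d$,
\[
\Var\big(a\cdot(x+x')\big)\le\theta^2|a|^2+4\,a^\top\E_{\pi_y}[H]\,a.
\]
\end{enumerate}
\end{definition}

A perfect reflection would make $x+x'$ constant. To cancel the error that (ii) allows, we use the following distribution.

\begin{lemma}\label{lem:rho}
For $k\ge1$, let $\mathcal D_k$ give the point $(-1)^{j+1}j/(2k)$ probability proportional to $\frac1j\binom{2k}{k+j}$, for $j=1,\dots,k$. If $\rho\sim\mathcal D_k$, then $|\rho|\le\frac12$,
\[
\E\rho\ge\frac1{4k(1+\ln k)},\qquad\text{and}\qquad|\E\rho^n|\le2^{-2k-1}\ \text{ for all odd }n\ge3.
\]
\end{lemma}

\begin{proof}
The normalizing constant is $C\le\binom{2k}k(1+\ln k)$. For odd $n$,
\[
C\,(2k)^n\,\E\rho^n=\sum_{j=1}^k(-1)^{j+1}\binom{2k}{k+j}j^{n-1}.
\]
A finite difference of order $2k$ annihilates polynomials of lower degree, so $\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}j^{n-1}=0$ for $1\le n\le 2k$. By symmetry in $j$, the displayed sum equals $\frac12\binom{2k}k$ for $n=1$ and vanishes for odd $3\le n<2k$. For $n>2k$, use $|\rho|\le\frac12$.
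\end{proof}

We fix the parameters
\begin{equation}\label{eq:param}
\Theta=1+\frac\theta{\sqrt\lambda},\qquad k=\lceil\log_2(2\Theta)\rceil,\qquad m=\E_{\mathcal D_k}\rho,\qquad N=\Big\lceil\frac8{m\sqrt\lambda}+\Big(\frac{126\,\Theta}m\Big)^2\Big\rceil.
\end{equation}

\begin{framed}
\noindent\textbf{Algorithm 1: one iteration of the kernel $K$, started at $x$.}
\begin{enumerate}
\item With probability $1/2$, output $x$ and stop.
\item Draw $p\sim\gamma$, and draw $J$ uniformly from $\{1,\dots,N\}$.
\item Repeat $J$ times: draw $z\sim\gamma$, choose one of the two steps below by a fair coin, and set $(x,p)\gets(x',p')$.
\begin{itemize}
\item \emph{Gibbs step.} Let $y=x+z$. Draw $x'\sim G_y(x,\cdot)$ and let $p'=p$.
\item \emph{Reflection step.} Draw $\rho\sim\mathcal D_k$. Let $\xi=\rho p+\sqrt{1-\rho^2}\,z$ and $y=x+\xi$. Draw $x'\sim R_y(x,\cdot)$ and let $p'=p+\rho\,(x+x'-2y)$.
\end{itemize}
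\item Output $x$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:meta}
For any $\theta$-accurate pair, the kernel $K$ of Algorithm 1 is $\pi$-reversible, has nonnegative spectrum, and satisfies $\gap(K)\ge m^2/100$.
\end{theorem}

The rest of this section proves Theorem~\ref{thm:meta}. Let $P$ be the kernel of one repetition in Step 3, and let $(Fg)(x,p)=g(x,-p)$. From now on, $(x,p)\sim\pi\otimes\gamma$.

In a reflection step, write $\bar\rho=\sqrt{1-\rho^2}$ and $w=\bar\rho p-\rho z$. Given $\rho$, the pair $(\xi,w)$ is an orthogonal transformation of $(p,z)$. Hence $w\sim\gamma$, the three objects $(x,y,x')$, $w$ and $\rho$ are independent, and $x$ has law $\pi_y$ given $y$. Moreover,
\begin{equation}\label{eq:pw}
p=\rho\,(y-x)+\bar\rho\,w,\qquad p'=\rho\,(x'-y)+\bar\rho\,w.
\end{equation}

\begin{lemma}\label{lem:rev}
The kernel $P$ preserves $\pi\otimes\gamma$, and $P^*=FPF$. The kernel $K$ is $\pi$-reversible with nonnegative spectrum.
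\end{lemma}

\begin{proof}
In a reflection step, exchanging $x$ with $x'$ and negating $w$ preserves the joint law, because $R_y$ is reversible. By~\eqref{eq:pw}, it turns $(x,p,x',p')$ into $(x',-p',x,-p)$. These two tuples also have the same law in a Gibbs step. This proves the claims about $P$. For functions $f_1,f_2$ of $x$ alone, it follows that $\langle f_1,P^jf_2\rangle=\langle FP^jFf_1,f_2\rangle=\langle P^jf_1,f_2\rangle$. So $K$ is reversible, and Step 1 makes its spectrum nonnegative.
\end{proof}

By Fact~\ref{fact}(c), it suffices to bound $\cE_K(f)$ from below when $\|f\|=1$ and $f=\delta_\pi u$, where $u=\nabla\phi$ and $\phi\in C_c^\infty$. Fix such an $f$. We have
\begin{equation}\label{eq:u}
\|\nabla u\|^2+\E[u^\top Hu]=1,\qquad\|u\|\le\lambda^{-1/2}.
\end{equation}
The identity is Bochner's formula. The inequality holds because $\|u\|^2=\langle f,\phi\rangle\le\sqrt{\Var\,\phi}\le\|u\|/\sqrt\lambda$. Our test function is
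\[
g(x,p)=p\cdot u(x),\qquad\text{with }\|g\|=\|u\|.
\]
By~\eqref{eq:pw}, a reflection step changes it by
\begin{equation}\label{eq:dg}
g(x',p')-g(x,p)=\rho\,Q+\bar\rho\,w\cdot\big(u(x')-u(x)\big),
\end{equation}
where $Q=(x-y)\cdot u(x)+(x'-y)\cdot u(x')$. The next lemma shows that $Q$ equals $-2f(x)$ up to centered noise.

\begin{lemma}\label{lem:Q}
In either kind of step, $\|u(x')-u(x)\|\le2$. In a reflection step, $Q^\perp=Q+2f(x)$ satisfies $\E[Q^\perp\mid y]=0$ and $\|Q^\perp\|\le12\Theta$. Consequently, $\|Q\|\le14\Theta$ and $\sqrt{2\cE_P(g)}\le9\Theta$.
\end{lemma}

\begin{proof}
Let $\bar u=\E_{\pi_y}u$, a function of $y$. The Poincar\'e inequality for $\pi_y$ gives $\|u(x)-\bar u\|\le\|\nabla u\|\le1$. The same holds for $x'$, which proves the first claim. Since $H\preceq I$, we also get from~\eqref{eq:u} that
\begin{equation}\label{eq:ubar}
\E[\bar u^\top H(x)\,\bar u]\le2\,\E[u^\top Hu]+2\|u(x)-\bar u\|^2\le2.
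\end{equation}

Write $\delta_y$ for $\delta_{\pi_y}$. Then $\delta_yu(x)=f(x)+(x-y)\cdot u(x)$, and so
\[
Q^\perp=\delta_y(u-\bar u)(x)+\delta_y(u-\bar u)(x')+\Lambda+\big(f(x)-f(x')\big),
\]
where
\[
\Lambda=\delta_y\bar u(x)+\delta_y\bar u(x')=\bar u\cdot\big(\nabla U(x)+\nabla U(x')+x+x'-2y\big).
\]
Each of the four terms has mean zero given $y$. The potential of $\pi_y$ has Hessian at most $2I$, so Bochner's formula gives
\[
\|\delta_y(u-\bar u)\|^2\le\|\nabla u\|^2+2\|u(x)-\bar u\|^2\le3.
\]
To bound $\Lambda$, we center each of its parts given $y$. The Poincar\'e inequality and~\eqref{eq:ubar} give $\E\,\Var(\bar u\cdot\nabla U(x)\mid y)\le\E|H\bar u|^2\le2$. Definition~\ref{def:pair}(ii), together with~\eqref{eq:u} and~\eqref{eq:ubar}, gives $\E\,\Var(\bar u\cdot(x+x')\mid y)\le\theta^2/\lambda+8$. Thus $\|\Lambda\|\le4\sqrt2+\theta/\sqrt\lambda$, and
\[
\|Q^\perp\|\le2\sqrt3+4\sqrt2+\theta/\sqrt\lambda+2\le12\Theta.
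\]
Finally, the change in $g$ has norm at most $2$ in a Gibbs step. By~\eqref{eq:dg}, it has norm at most $7\Theta+2$ in a reflection step.
\end{proof}

The noise $Q^\perp$ may be much larger than $f$. We now use the law of $\rho$ to show that only its average over the momentum matters.

\begin{lemma}\label{lem:anti}
Let $b(x)=\E[Q^\perp\mid x]$. There is a function $\Gamma(x,p)$ with $\E[\Gamma\mid x]=0$ and $\|\Gamma\|\le4$ such that
\[
(P-P^*)g=-2mf+mb+\Gamma.
\]
Moreover, $\langle b,\psi\rangle\le30\,\Theta\sqrt{\cE_P(\psi)}$ for every $\psi\in L^2(\pi\otimes\gamma)$.
\end{lemma}

\begin{proof}
Since $Fg=-g$, Lemma~\ref{lem:rev} gives $(P-P^*)g=(I+F)(Pg-g)$. This is twice the part of $Pg-g$ that is even in $p$. The contribution of a Gibbs step is linear in $p$, so it drops out. A reflection step has probability $1/2$. Therefore $(P-P^*)g$ is the even part of the conditional expectation of~\eqref{eq:dg} given $(x,p)$.

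Let $\Gamma_1$ be the contribution of the second term of~\eqref{eq:dg}. As $w$ is a standard Gaussian independent of $(x,x',\rho)$, we have $\E[\Gamma_1\mid x]=0$ and $\|\Gamma_1\|\le\|u(x')-u(x)\|\le2$.

For the first term, let $q(x,\xi)=\E[Q\mid x,\xi]$. Expand $q=\sum_{n\ge0}q_n$ by Hermite degree in $\xi$. The $q_n$ are orthogonal, and $q_n(x,-\xi)=(-1)^nq_n(x,\xi)$. Mehler's formula states that $\E_z\,q_n(x,\rho p+\bar\rho z)=\rho^nq_n(x,p)$. Hence
\[
\E[\rho\,Q\mid x,p]=\sum_{n\ge0}\E[\rho^{n+1}]\,q_n(x,p).
\]
Its even part is $mq_0+\Gamma_2$, where $\Gamma_2$ collects the terms $n=2,4,\dots$. Here $q_0=\E[Q\mid x]=-2f+b$ and $\E[\Gamma_2\mid x]=0$. By Lemma~\ref{lem:rho} and the choice of $k$,
\[
\|\Gamma_2\|\le2^{-2k-1}\|Q\|\le\frac{14\Theta}{8\Theta^2}\le2.
\]
We take $\Gamma=\Gamma_1+\Gamma_2$.

For the last claim, let $\bar\psi(x)=\E_p\,\psi(x,p)$. Keep only the Gibbs steps in $\cE_P$, and note that $y$ is independent of $p$ in those steps. Definition~\ref{def:pair}(i) and the convexity of the variance give
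\[
\cE_P(\psi)\ge\tfrac16\,\E_{p,y}\Var_{\pi_y}\psi(\cdot,p)\ge\tfrac16\,\E_y\Var_{\pi_y}\bar\psi.
\]
Since $\E[Q^\perp\mid y]=0$, we conclude that
\[
\langle b,\psi\rangle=\E\big[Q^\perp\,(\bar\psi(x)-\E_{\pi_y}\bar\psi)\big]\le12\Theta\sqrt{6\,\cE_P(\psi)}\le30\,\Theta\sqrt{\cE_P(\psi)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Let $Z_j$ be the stationary chain with kernel $P$, and let $X_j$ be its position component. Define
\[
\Xi=2mf-\Gamma=mb+(g-Pg)-(g-P^*g).
\]
The first expression shows that $\langle f,\Xi\rangle=2m$ and $\|\Xi\|\le5$. The second, with Lemmas~\ref{lem:mart}, \ref{lem:Q} and~\ref{lem:anti} and $m\le\frac12$, shows that
\[
\|S_N(\Xi)\|\le45\,\Theta\sqrt N+\frac4{\sqrt\lambda}+18\,\Theta\sqrt N\le mN,
\]
where the last step is the choice of $N$. Therefore
\begin{align*}
2mN&=\sum_{j=1}^N\E\big[f(X_j)\,\Xi(Z_j)\big]\\
&=\E\big[f(X_0)\,S_N(\Xi)\big]+\sum_{j=1}^N\E\big[(f(X_j)-f(X_0))\,\Xi(Z_j)\big]\\
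&\le mN+5\sum_{j=1}^N\|f(X_j)-f(X_0)\|.
\end{align*}
We have $\cE_K(f)=\frac1{4N}\sum_j\|f(X_j)-f(X_0)\|^2$. By Cauchy--Schwarz, the last sum above is at most $2N\sqrt{\cE_K(f)}$. This gives $m\le10\sqrt{\cE_K(f)}$.
\end{proof}

\section{Reflections from Coordinate Updates}

In this section we build accurate pairs from coordinate updates and deduce Theorems~\ref{thm:main} and~\ref{thm:gauss}.

\begin{definition}[Slice Reflection~\cite{Nea03}]
Let $\nu\propto e^{-W}$ with $W$ strongly convex. To reflect coordinate $i$ of $x$, draw $\omega\sim\mathrm{Exp}(1)$ and set $h=W(x)+\omega$. Let $[l,r]=\{t:W(t,x_{-i})\le h\}$, and replace $x_i$ by $l+r-x_i$.
\end{definition}

If $x\sim\nu$, then $x_i$ is uniform on $[l,r]$ given $(x_{-i},h)$. So the update is $\nu$-reversible. Since $W$ takes the same value at both endpoints, we also have
\begin{equation}\label{eq:slice}
\E[x_i\mid x_{-i},h]=\frac{l+r}2,\qquad\E[\partial_iW(x)\mid x_{-i},h]=0.
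\end{equation}

\subsection{General Log-Concave Targets}

Suppose that $0\preceq\nabla^2U\preceq cI$ with $c\le1$. We use the following kernels for $\pi_y$.
\begin{itemize}
\item $G_y$ performs $d$ ordinary Gibbs updates at independent uniformly random coordinates.
\item $R_y$ applies a slice reflection to every coordinate once, in a uniformly random order.
\end{itemize}
Both are reversible. For $R_y$, this is because the adjoint of a sweep is the sweep in the opposite order. By a translation we may assume $y=0$. We write $\nu=\pi_0\propto e^{-W}$ with $W=U+\frac12|x|^2$, so that $I\preceq\nabla^2W\preceq2I$.

The first condition of Definition~\ref{def:pair} is essentially a case of~\cite{ALZ24}. We include a short proof.

\begin{lemma}\label{lem:G}
$\gap(G_y)\ge1/3$.
\end{lemma}

\begin{proof}
Let $\psi=\delta_\nu\nabla\phi$ with $\phi\in C_c^\infty$. Then $\psi=\sum_i\psi_i$, where $\psi_i=\partial_iW\,\partial_i\phi-\partial_{ii}\phi$ has mean zero given $x_{-i}$. Bochner's formula, applied to each $\psi_i$ and to $\psi$, gives
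\[
\sum_i\|\psi_i\|^2\le\|\nabla^2\phi\|^2+2\|\nabla\phi\|^2\le2\|\psi\|^2.
\]
Apply Cauchy--Schwarz to $\|\psi\|^2=\sum_i\langle\psi-\E[\psi\mid x_{-i}],\psi_i\rangle$. This yields $\|\psi\|^2\le2\sum_i\E\,\Var(\psi\mid x_{-i})$. By Fact~\ref{fact}(c), a single random update has gap at least $1/(2d)$. Its spectrum is nonnegative, so $d$ updates have gap at least $1-e^{-1/2}>1/3$.
\end{proof}

We turn to the second condition. For a reflection of coordinate $i$ at the point $x$, the old and new values sum to $l+r$. Let $e_i(x)=\E_\omega[l+r]$.

\begin{lemma}\label{lem:one}
If $x\sim\nu$, then $\Var(l+r)\le4c^2$ and $\E[e_i+2\partial_iU\mid x_{-i}]=0$. Moreover, $e_i$ is $C^1$ and $|\nabla e_i|\le3c$ everywhere.
\end{lemma}

\begin{proof}
By~\eqref{eq:slice}, $l+r=-2\,\E[\partial_iU\mid x_{-i},h]$. The first two claims follow, since $\Var(\partial_iU)\le c^2$ by the Poincar\'e inequality.

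For the gradient bound, let $t^*(x_{-i})$ minimize $W(\cdot,x_{-i})$. Define $T(\tau)=T(\tau,x_{-i})$, increasing in $\tau\in\R$, by
\[
W(T(\tau),x_{-i})-W(t^*,x_{-i})=\tau^2/2.
\]
It is smooth in $(\tau,x_{-i})$ by Taylor's formula at $t^*$. Since $1\le\partial_{ii}W\le1+c$, we have $\tau^2\le\partial_iW(T,x_{-i})^2\le(1+c)\tau^2$. Differentiating in $\tau$ therefore gives
\[
(1+c)^{-1/2}\le T'\le1.
\]
Differentiating in $x_{-i}$ gives
\[
\partial_iW(T,x_{-i})\,\nabla_{-i}T=\nabla_{-i}U(t^*,x_{-i})-\nabla_{-i}U(T,x_{-i}).
\]
The right side has norm at most $c|T-t^*|\le c\,|\partial_iW(T,x_{-i})|$. Hence $|\nabla_{-i}T|\le c$.

Define $\tau(x)$ by $T(\tau(x),x_{-i})=x_i$. The two bounds show that $|\nabla\tau|^2\le(1+c)(1+c^2)\le4$. Now $l+r=T(s)+T(-s)$ with $s=\sqrt{\tau(x)^2+2\omega}$. For fixed $\omega>0$ we have $|\nabla s|\le2$, and so
\[
|\nabla(l+r)|\le|T'(s)-T'(-s)|\,|\nabla s|+2c\le\frac c2\cdot2+2c=3c.
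\]
Averaging over $\omega$ completes the proof.
\end{proof}

Adding these bounds over the coordinates would lose a factor of $\sqrt d$. The next lemma avoids the loss.

\begin{lemma}\label{lem:orth}
Let $Y_1,\dots,Y_d$ be $C^1$ functions with $|\nabla Y_i|\le b_i$ and $\E_\nu[Y_i\mid x_{-i}]=0$. Then $\|\sum_iY_i\|^2\le11\sum_ib_i^2$.
\end{lemma}

\begin{proof}
For a function $Y$ with mean zero given $x_{-i}$, let
\[
\mathcal I_iY(x)=e^{W(x)}\int_{x_i}^\infty(Ye^{-W})(t,x_{-i})\,dt.
\]
We claim that $\|\mathcal I_iY\|\le\|Y\|$. Fix $x_{-i}$ and work with the conditional law of $x_i$. If $\varphi$ is continuous with compact support and has antiderivative $\Phi$, then
\[
\langle\mathcal I_iY,\varphi\rangle=\langle Y,\Phi\rangle\le\|Y\|\sqrt{\Var\,\Phi}\le\|Y\|\,\|\varphi\|,
\]
by the Poincar\'e inequality on that line. This proves the claim.

Set $v_i=\mathcal I_iY_i$. Then $\|v_i\|\le\|Y_i\|\le b_i$, and $\partial_iW\,v_i-\partial_iv_i=Y_i$. In particular, $\sum_iY_i=\delta_\nu v$. Differentiating in $x_j$, for any $j$, gives
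\[
-\partial_i\big(e^{-W}\partial_jv_i\big)=e^{-W}\big(\partial_jY_i-v_i\,\partial_{ij}W\big).
\]
We have $e^{-W}v_i=\int_{x_i}^\infty Y_ie^{-W}=-\int_{-\infty}^{x_i}Y_ie^{-W}$. So this function and its first derivatives decay faster than any polynomial as $x_i\to\pm\infty$, and the same is true of $e^{-W}\partial_jv_i$. It follows that $\partial_jY_i-v_i\,\partial_{ij}W$ has mean zero given $x_{-i}$, and that $\partial_jv_i$ is its image under $\mathcal I_i$. Summing over $j$,
\[
\|\nabla v_i\|\le\|\nabla Y_i-v_i\,\nabla\partial_iW\|\le3b_i.
\]
Bochner's formula now gives $\|\delta_\nu v\|^2\le\|\nabla v\|^2+2\|v\|^2\le11\sum_ib_i^2$.
\end{proof}

By Lemma~\ref{lem:one}, we may apply Lemma~\ref{lem:orth} to $Y_i=a_i(e_i+2\partial_iU)$ with $b_i=5c|a_i|$. Also $\Var_\nu(a\cdot\nabla U)\le c^2|a|^2$. Since $5\sqrt{11}+2\le19$, we obtain
\begin{equation}\label{eq:cov}
\Var_\nu\Big(\sum_ia_ie_i\Big)\le(19c)^2|a|^2\quad\text{for all }a\in\R^d.
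\end{equation}
This bound evaluates all the $e_i$ at one point, whereas a sweep evaluates them at $d$ different points. The random order lets us pass from one to the other.

\begin{lemma}\label{lem:sweep}
If $x\sim\nu$ and $x'\sim R_y(x,\cdot)$, then $\Var(a\cdot(x+x'))\le(40c)^2|a|^2$ for all $a\in\R^d$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the order, $x^{(t)}$ the point after $t$ reflections, and $[l_t,r_t]$ the $t$-th slice. Let $\mathcal F_t$ be the history of the first $t$ reflections. Each coordinate changes exactly once, so up to an additive constant,
\[
a\cdot(x+x')=\sum_{t=1}^dD_t,\qquad D_t=a_{\sigma(t)}\big(l_t+r_t-\E_\nu e_{\sigma(t)}\big).
\]
Every reflection preserves $\nu$. Hence $x^{(t-1)}$ has law $\nu$ \emph{given $\sigma$}.

By Lemma~\ref{lem:one}, $\|D_t\|^2\le4c^2|a|^2/d$. So the martingale $\sum_t(D_t-\E[D_t\mid\mathcal F_{t-1}])$ has norm at most $2c|a|$.

Let $\mathcal A_t$ be the set of $n=d-t+1$ coordinates not visited before step $t$. Then
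\[
\E[D_t\mid\mathcal F_{t-1}]=\frac1n\sum_{i\in\mathcal A_t}a_i\big(e_i(x^{(t-1)})-\E_\nu e_i\big).
\]
Apply~\eqref{eq:cov} given $\sigma$, and use $\E\sum_{i\in\mathcal A_t}a_i^2=n|a|^2/d$. This shows that the right side has norm at most $19c|a|/\sqrt{nd}$. The sum of these bounds over $n=1,\dots,d$ is at most $38c|a|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=\kappa^{-1/3}$, which is at most $1$ because $1/L\le\Var_\pi x_1\le1/\lambda$. Rescale $x$ by $\sqrt{L/c}$. Then $\nabla^2U\preceq cI$, and the Poincar\'e parameter becomes $\lambda=\kappa^{-4/3}$. By Lemmas~\ref{lem:G} and~\ref{lem:sweep}, the pair $(G_y,R_y)$ is $\theta$-accurate with $\theta=41c$. In~\eqref{eq:param} this gives
\[
\Theta=O(\kappa^{1/3}),\qquad k=O(\log(2\kappa)),\qquad N=O(\kappa^{2/3}/m^2).
\]

The conditionals of $\pi_y$ are those of $\pi$ times known Gaussian factors. For a fixed schedule, every update preserves $\pi_y$. By~\eqref{eq:pw}, every completed step then preserves $\pi\otimes\gamma$. So Algorithm 1 is a coordinate sampler, and it uses at most $N$ sweeps. By Theorem~\ref{thm:meta} and Lemma~\ref{lem:rho}, its relaxation time is
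\[
O(\kappa^{2/3}/m^4)=O\big(\kappa^{2/3}\log^5(2\kappa)\big).
\]
The bound on evaluations follows from~\eqref{eq:chi} and Lemma~\ref{lem:impl} in Appendix~\ref{app:impl}.
\end{proof}

\subsection{Optimal Rate for Gaussian Couplings}

For these targets, a change of variables makes the coordinates independent given the anchor. We can then take $\theta=0$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The assumptions imply $0\preceq A\preceq LI$ and $0\le V_i''\le L$. Let $B=(2LI-A)^{1/2}$. We run Algorithm 1 on the variable $\tilde x=Bx$. Since $LI\preceq B^2\preceq2LI$, its potential has Hessian $\tilde H=B^{-1}\nabla^2U\,B^{-1}\preceq I$, and its law has Poincar\'e parameter $1/(2\kappa)$. Given the anchor $y$, the original variable has density proportional to
\[
e^{-U(x)-|Bx-y|^2/2}\ \propto\ \prod_{i=1}^d\exp\big(-Lx_i^2+(By)_i\,x_i-V_i(x_i)\big).
\]
Let $G_y$ redraw every $x_i$ once, which has gap $1$. Let $R_y$ apply a slice reflection to every $x_i$ once. These updates are independent, so $R_y$ is reversible.

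By~\eqref{eq:slice}, $L(x_i+x_i')$ equals $(By)_i$ minus a conditional expectation of $V_i'(x_i)$. The $i$-th factor has Poincar\'e parameter $2L$. Let $D$ be the diagonal matrix with $D_{ii}=\E[V_i''\mid y]$. Given $y$, we have
\[
\Var(x_i+x_i')\le\frac{\E(V_i'')^2}{2L^3}\le\frac{D_{ii}}{2L^2}.
\]
For $a\in\R^d$, put $v=B^{-1}a$, so that $Ba=2Lv-Av$. By independence,
\begin{align*}
\Var\big(a\cdot(\tilde x+\tilde x')\big)&\le\frac{(2Lv-Av)^\top D\,(2Lv-Av)}{2L^2}\le4\,v^\top Dv+\frac{|Av|^2}L\\
&\le4\,v^\top(A+D)\,v=4\,a^\top\E[\tilde H\mid y]\,a.
\end{align*}
The pair is therefore $0$-accurate. In~\eqref{eq:param} we get $k=1$, $m=\frac12$ and $N=O(\sqrt\kappa)$. Theorem~\ref{thm:meta} gives $\gap(K)\ge1/400$. As before, $K$ is a coordinate sampler in the original variable.
\end{proof}

\begin{thebibliography}{HDMR16}
\small
\bibitem[ACZ25]{ACZ25} J.~Altschuler, S.~Chewi, and M.~Zhang. Shifted composition IV: toward ballistic acceleration for log-concave sampling. Preprint, 2025.
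\bibitem[Adl81]{Adl81} S.~Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. \emph{Phys. Rev. D}, 1981.
\bibitem[ALZ24]{ALZ24} F.~Ascolani, H.~Lavenant, and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
\bibitem[BL76]{BL76} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem[BR26]{BR26} A.~Blanca and M.~T. Rafid. Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750, 2026.
\bibitem[CCLZ26]{CCLZ26} F.~Chen, S.~Chewi, J.~Lu, and M.~Zhang. Preprint on the proximal bouncy particle sampler, 2026. Bibliographic details not verified.
\bibitem[CCSW22]{CCSW22} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022.
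\bibitem[CFM04]{CFM04} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 2004.
\bibitem[CLW23]{CLW23} Y.~Cao, J.~Lu, and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 2023.
\bibitem[DMS15]{DMS15} J.~Dolbeault, C.~Mouhot, and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. AMS}, 2015.
\bibitem[EL24]{EL24} A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. \emph{Probab. Theory Related Fields}, 2024.
\bibitem[FP17]{FP17} C.~Fox and A.~Parker. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. \emph{Bernoulli}, 2017.
\bibitem[GDK25]{GDK25} A.~Goyal, G.~Deligiannidis, and N.~Kantas. Mixing time bounds for the Gibbs sampler under isoperimetry. arXiv:2506.22258, 2025.
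\bibitem[GG84]{GG84} S.~Geman and D.~Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. \emph{IEEE Trans. PAMI}, 1984.
\bibitem[GM24]{GM24} J.~Gaitonde and E.~Mossel. Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136, 2024.
\bibitem[HDMR16]{HDMR16} B.~He, C.~De Sa, I.~Mitliagkas, and C.~R\'e. Scan order in Gibbs sampling: models in which it matters and bounds on how much. In \emph{NeurIPS}, 2016.
\bibitem[Hor91]{Hor91} A.~Horowitz. A generalized guided Monte Carlo algorithm. \emph{Phys. Lett. B}, 1991.
\bibitem[KV86]{KV86} C.~Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 1986.
\bibitem[LST21]{LST21} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.
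\bibitem[LW22]{LW22} J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.}, 2022.
\bibitem[LZ88]{LZ88} T.~Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 1988.
\bibitem[MS10]{MS10} J.~Martens and I.~Sutskever. Parallelizable sampling of Markov random fields. In \emph{AISTATS}, 2010.
\bibitem[Nea98]{Nea98} R.~Neal. Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation. In \emph{Learning in Graphical Models}, 1998.
\bibitem[Nea03]{Nea03} R.~Neal. Slice sampling. \emph{Ann. Statist.}, 2003.
\bibitem[Pow26]{Pow26} S.~Power. Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408, 2026.
\bibitem[RS97]{RS97} G.~Roberts and S.~Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. R. Stat. Soc. B}, 1997.
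\bibitem[TP18]{TP18} M.~Titsias and O.~Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. \emph{J. R. Stat. Soc. B}, 2018.
\bibitem[Yos90]{Yos90} H.~Yoshida. Construction of higher order symplectic integrators. \emph{Phys. Lett. A}, 1990.
\end{thebibliography}

\appendix

\section{Implementation with Function Values}\label{app:impl}

A slice reflection needs the exact endpoints of an interval. Following~\cite{Nea03}, we round the endpoints in a way that keeps the update reversible.

\begin{lemma}\label{lem:impl}
In the proof of Theorem~\ref{thm:main}, there is a $41c$-accurate pair of the same form whose updates use only values of $U$. If the chain starts from $\mu$ with $1+\chi^2(\mu\|\pi)\le M$, then, given the schedule, each update uses $O(\log(2\kappa dM))$ evaluations in expectation.
\end{lemma}

\begin{proof}
\emph{Reflections.} Let $\eta=c^2/(5d)$. Round $l$ down and $r$ up to multiples $\hat l,\hat r$ of $\eta$. By convexity, doubling and bisection from $x_i$ find these with $O(\log(2+(r-l)/\eta))$ evaluations. Move to $\hat l+\hat r-x_i$ if this point lies in $[l,r]$, and stay otherwise. This map is an involution of $[l,r]$ that preserves length, so the update is reversible.

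Let $\Delta=x_i+x_i'-(l+r)$. If we move, then $|\Delta|\le\eta$. We stay only on a set of length at most $\eta$, and there $|\Delta|\le r-l$. In stationarity,
\[
\E(r-l)^2=12\,\E\,\Var(x_i\mid x_{-i},h)\le12.
\]
Hence $\|\Delta\|^2\le\eta^2+\eta\,\E(r-l)\le5\eta$.

The bound on $\sum_tD_t$ in Lemma~\ref{lem:sweep} still applies, because the rounded updates also preserve $\nu$. The extra terms $\sum_ta_{\sigma(t)}\Delta_t$ have norm at most $\sqrt{5\eta}\sum_i|a_i|\le c|a|$. So the pair is $41c$-accurate.

\emph{Gibbs updates.} Write $W(t)$ for the potential on the line, so that $1\le W''\le2$, and let $t^*$ be its minimizer. Doubling and bisection find its minimizer $t_0$ over the integers with $O(\log(2+|x_i-t^*|))$ evaluations. Since $|t_0-t^*|\le1$,
\[
W(t_0)-\tfrac32+\tfrac14(t-t_0)^2\le W(t)\le W(t_0)+(t-t^*)^2.
\]
Rejection sampling from $N(t_0,2)$ is therefore exact and accepts with probability at least $e^{-3/2}/2$. In stationarity, $\E(x_i-t^*)^2\le\E(W')^2=\E W''\le2$.

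\emph{Starting from $\mu$.} In both cases the expected cost is $O(\E\log(2+\ell/\eta))$ for a length $\ell$ with $\E\ell^2\le12$ in stationarity. Under the start $\mu$, Cauchy--Schwarz gives $\E\ell\le\sqrt{12M}$. Jensen's inequality completes the proof.
\end{proof}

\section{Lower Bounds for Coordinate Samplers}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\pi$ consist of $d/2$ independent pairs of standard Gaussians, each pair with correlation $\varrho=(\kappa-1)/(\kappa+1)$. This target is $\kappa$-conditioned, and $1-\varrho\le2/\kappa$.

Suppose that the schedule has expected length $sd$. Some pair, say $(x_1,x_2)$, receives a number $n$ of updates with $\E n\le2s$. Let $\Delta$ be the total change in $x_1$ over one stationary iteration. Then $\gap(K)\le\frac12\E\Delta^2$. We bound the right side given the schedule.

Before and after an update of $x_1$, its $L^2$ distance from $\varrho x_2$ is $\sqrt{1-\varrho^2}\le2/\sqrt\kappa$. Hence $\|\Delta\|\le\min\{2,4n/\sqrt\kappa\}$, and so $\frac12\|\Delta\|^2\le4n/\sqrt\kappa$. Averaging gives $\gap(K)\le8s/\sqrt\kappa$.

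Now suppose that all updates are ordinary Gibbs updates. Consider the covariances of the initial $x_1$ with the current $x_1$ and $x_2$. They start at $1$ and $\varrho$, and each update of the pair sets one of them to $\varrho$ times the other. For $n\ge1$ this gives $\frac12\|\Delta\|^2\le1-\varrho^{n+1}\le4n/\kappa$, and for $n=0$ we have $\Delta=0$. Averaging gives $\gap(K)\le8s/\kappa$.
\end{proof}

\end{document}
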